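# The Trapezoid Rule Accelerates Unfolded Linearized ADMM without Momentum or Restarts

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An, Yue, Liu, Shang and Liu derived Euler and Trapezoid networks for linearized ADMM (LADMM) from a differential equation, and compared them by truncation error. We ask instead how many layers each network needs once its scalar parameters are tuned, and find a quadratic gap. With a linearly growing penalty, the implicit Trapezoid scheme converges on every convex problem that has a KKT point. Its objective error and infeasibility at layer $k$ are $O(1/k)$ uniformly and $o(1/k)$ on each instance. Under an error bound with constant $\kappa$, capping the penalty gives accuracy $\varepsilon$ in $O(\kappa\log(1/\varepsilon))$ layers. No extrapolation, anchor, averaging or restart is used. The effect is specific to the trapezoid rule. With parameters shared by all layers and a global error bound, it needs $O(\kappa\log(\kappa/\varepsilon))$ layers. Every other $\vartheta$-method, including Euler LADMM and proximal ADMM, needs $\Omega(\kappa^2\log(1/\varepsilon))$.

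## KEYWORDS

unfolded LADMM, trapezoid rule, network depth, last-iterate acceleration, error bounds

## 1 INTRODUCTION

Denoising, inpainting and compressive sensing are commonly modeled by

$$\min_{x,y}\ f(x)+g(y)\quad\text{s.t.}\quad Ax+y=b,\tag{1}$$

where $f$ and $g$ are closed proper convex functions on Euclidean spaces. An unfolded network runs finitely many iterations of a solver for (1) and learns their parameters. D-LADMM [2] is a standard example.

An et al. [1] interpreted D-LADMM as an Euler discretization and proposed a second architecture based on the trapezoid rule. They argued that it follows the continuous trajectory more closely. However, a network is judged by its distance to a solution, and training may select steps so long that truncation error is uninformative. This leaves two questions:

1. After tuning, does the Trapezoid scheme need fewer layers than the Euler scheme by more than a constant factor?
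2. If so, would another implicit rule do equally well?

**Our Contributions:**

- We show that a penalty schedule alone gives the implicit Trapezoid scheme an $O(1/k)$ bound at every layer, an $o(1/k)$ asymptotic rate, and convergence of the iterates (Theorem 1). Neither function needs to be smooth, Lipschitz or strongly convex.
- Under an error bound, we obtain depth linear in $\kappa$ (Theorem 2). To our knowledge, this is the first ADMM-type iteration with this guarantee that needs no restart.
- We prove that, with shared parameters, every other $\vartheta$-method needs depth quadratic in $\kappa$ (Theorem 3). The same holds for Euler and forecast-correction networks with layer-dependent parameters in their stable range (Theorem 4).

## 2 RELATED WORKS

**Last-Iterate Acceleration.** The last iterate of ADMM has the essentially tight rate $o(1/\sqrt k)$ [3]. Li and Lin [4] reached $O(1/k)$ by combining Nesterov extrapolation with a growing penalty and a constant dual step; see also [5]. They showed that this order is optimal for ADMM-type methods, and argued that the penalty alone does not accelerate ADMM. We borrow their type of schedule and their weighted convexity inequalities, but remove the extrapolation. Halpern and fast Krasnosel'skiĭ–Mann variants attain $O(1/k)$ and $o(1/k)$ using an anchor or an extra sequence [6, 7]. Those results also cover the KKT residual, which Theorem 1 does not.

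**Linear Rates under Error Bounds.** For sharp problems such as linear programs, restarts reduce the complexity of primal-dual methods from order $\kappa^2$ to order $\kappa$. The restarted method uses either averaging [8] or anchoring [9]. Restart-free acceleration is known for composite minimization with quadratic growth, using momentum [10]. Theorem 2 treats the nonsmooth constrained problem (1), allows nonunique solutions, and passes only $(x,y,\lambda)$ between layers.

**Over-Relaxation.** A long trapezoid step is a block minimization over-relaxed by a factor close to two. The resulting speedup is classical for linear systems [11, 12] and is known for projections onto two subspaces [13]. We obtain it globally, for arbitrary convex functions and with a multiplier update. A Trapezoid layer is also a proximal ADMM step with indefinite proximal terms. He, Ma and Yuan [14] allow up to a quarter of the penalty curvature to be removed from one block. Our schedule uses a small relative dual step and removes almost half from both blocks.

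## 3 SCHEMES FOR UNFOLDED LADMMS

Rescale $x$ so that $\|A\|\le1$. Write $\omega=(x,y,\lambda)$, $r_k=Ax_k+y_k-b$ and $F_k=f(x_k)+g(y_k)$. The KKT operator

$$T(\omega)=\big(\partial f(x)+A^\top\lambda,\ \partial g(y)+\lambda,\ b-Ax-y\big)$$

is maximal monotone. We assume that $\Omega^*=T^{-1}(0)$ is nonempty and denote the optimal value by $F^*$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 3.1 The Euler and Trapezoid Schemes

For $\vartheta\in[0,1]$, put $x_k^\vartheta=(1-\vartheta)x_k+\vartheta x_{k+1}$, and define $y_k^\vartheta$ likewise. The *$\vartheta$-scheme* has positive parameters $\tau_k,\tau_k',\beta_k,\gamma_k$ and layers

$$\begin{cases}
x_{k+1}=\operatorname{prox}_{\tau_kf}\big(x_k-\tau_kA^\top[\lambda_k+\beta_k(Ax_k^\vartheta+y_k-b)]\big),\\
y_{k+1}=\operatorname{prox}_{\tau_k'g}\big(y_k-\tau_k'[\lambda_k+\beta_k(Ax_{k+1}+y_k^\vartheta-b)]\big),\\
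\lambda_{k+1}=\lambda_k+\gamma_kr_{k+1},
\end{cases}\tag{2}$$

where $\operatorname{prox}_{\tau f}=(I+\tau\partial f)^{-1}$. The parameters are *tied* if they do not depend on $k$.

The cases $\vartheta=0$ and $\vartheta=\frac12$ are the Euler and implicit Trapezoid schemes of [1], with weight matrix $W=A$ and proximal operators scaled so that fixed points are KKT points. In the notation of [1], $\tau_k=h/\theta_k$, $\tau_k'=h/(\eta_kβ_k)$ and $\gamma_k=h\beta_k$. The case $\vartheta=1$ is proximal ADMM. The *forecast-correction* layers of [1] approximate each implicit equation by fixed-point iterations started from the Euler step.

The $x$-step is well defined, since $x_{k+1}$ is the unique minimizer of

$$f(x)+\langle\lambda_k+\beta_kr_k,Ax\rangle+\tfrac{\vartheta\beta_k}{2}\|A(x-x_k)\|^2+\tfrac1{2\tau_k}\|x-x_k\|^2.$$

This subproblem has the same form as in proximal ADMM. When $A^\top A=I$, as in the compressive sensing model of [1], it is a single proximal evaluation. The $y$-step is always a single proximal evaluation.

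### 3.2 Our Penalty Schedule

We use $\vartheta=\frac12$ and

$$\tau_k=\tau_k'=\tfrac18,\qquad\gamma_k=1,\qquad\beta_k=\min\{\beta_0+k,\ n\},\tag{3}$$

with integers $4\le\beta_0\le n$, where $n=\infty$ is allowed. This corresponds to the step size $h=1/\beta_k$. While the penalty grows, $h$ therefore depends on the layer, whereas [1] shares one $h$ across layers. The tied choice $\beta_0=n$ lies within the parametrization of [1].

For $\omega^*\in\Omega^*$, define

$$\Phi_k=F_k-F^*+\langle\lambda^*,r_k\rangle\ge0,\qquad N_k(\omega^*)=\beta_k\Phi_k+\beta_k^2\|r_k\|^2+\|\omega_k-\omega^*\|^2.$$

**Lemma 1 (Energy of the Trapezoid scheme).** *Under (3), $N_1(\omega^*)\le C\beta_0^2\|\omega_0-\omega^*\|^2$. For each $e\in\{0,\frac14\}$, the energy $V_k(\omega^*)$ defined in (8) satisfies*

$$\tfrac1{32}N_k\le V_k\le6N_k\qquad(k\ge1).$$

*If $k\ge1$ and $\beta_{k+1}-\beta_k=4e$, then*

$$V_{k+1}\le V_k-\tfrac1{40}\big(\Psi_{k+1}+\beta_k\|\omega_{k+1}-\omega_k\|^2\big),\tag{4}$$

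*where $\Psi_{k+1}\ge\Phi_{k+1}$ is defined after (7).*

We use $e=\frac14$ while the penalty grows and $e=0$ once it is constant. The comparison between $V_k$ and $N_k$ is uniform in the penalty, so a bounded energy forces $\|r_k\|=O(1/\beta_k)$. All proofs are in the Appendix.

## 4 CONVERGENCE ANALYSIS

**Proof sketch:** Lemma 1 gives the uniform rate directly. For the finer results we examine windows of $\beta_s$ layers. An average over such a window nearly solves the KKT system. If the window dissipates little energy, the iterates stay close to that average. The average appears only in the analysis.

**Lemma 2 (One window).** *Under (3), let $s\ge1$ and $L=\beta_s$. Suppose that $\beta_{k+1}-\beta_k=4e$ for $s\le k<s+L$. Fix $\omega^*\in\Omega^*$, and put $M=V_s(\omega^*)$ and $D=M-V_{s+L}(\omega^*)$. There is a point $\hat\omega$ with $\|\hat\omega-\omega^*\|\le C\sqrt M$ such that*

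$$\langle w,\hat\omega-\omega\rangle\le\frac CL\big(M+\sqrt M\,\|\omega-\omega^*\|\big)\quad\text{whenever }w\in T(\omega),\tag{5}$$

$$V_{s+L}(\omega^\sharp)\le C\big(\|\hat\omega-\omega^\sharp\|^2+\sqrt{MD}\big)\quad\text{for all }\omega^\sharp\in\Omega^*.\tag{6}$$

**Theorem 1 (Acceleration at every layer).** *Use (3) with $\beta_k=k+4$. Let $\omega^*\in\Omega^*$ and $\Delta=\|\omega_0-\omega^*\|$. For all $k\ge1$,*

$$\|r_k\|\le\frac{C\Delta}{k},\qquad|F_k-F^*|\le\frac{C\Delta(\Delta+\|\lambda^*\|)}{k},\qquad\|\omega_k-\omega^*\|\le C\Delta.$$

*Moreover, $\omega_k$ converges to a KKT point, and both $\|r_k\|$ and $|F_k-F^*|$ are $o(1/k)$.*

The schedule does not depend on the total depth. The bounds concern the outputs of the proximal operators themselves, so sparsity produced by thresholding is retained.

**Assumption 1 (Error bound with radius $R$).** *For some $\kappa\ge1$, we have $\operatorname{dist}(\omega,\Omega^*)\le\kappa\|w\|$ whenever $w\in T(\omega)$ and $\|\omega-\omega_0\|\le R$.*

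If $f$ and $g$ are piecewise linear-quadratic, then $T$ is polyhedral, and such a $\kappa$ exists for every finite $R$ [16]. This covers the convex denoising, inpainting and compressive sensing models in [1].

**Theorem 2 (Depth linear in $\kappa$).** *There are absolute constants $C_0,C_1$ with the following property. Let $\Delta=\operatorname{dist}(\omega_0,\Omega^*)$, and suppose Assumption 1 holds with $R=C_1\beta_0\Delta$. If $C_0\kappa\le n<\infty$, then schedule (3) gives*

$$\operatorname{dist}(\omega_k,\Omega^*)\le C\beta_0\Delta\exp(-ck/n)\qquad(k\ge0).$$

Take $n$ of order $\kappa$ and $\varepsilon\le\frac12$. With $\beta_0=4$, relative accuracy $\varepsilon$ requires $O(\kappa\log(1/\varepsilon))$ layers. With $\beta_0=n$, all layers are identical and $O(\kappa\log(\kappa/\varepsilon))$ of them suffice.

## 5 ADVANTAGES OVER THE OTHER SCHEMES

**Theorem 3 (Only the trapezoid rule accelerates).** *Let $\vartheta\in[0,1]\setminus\{\frac12\}$ and $\kappa^2>4/|2\vartheta-1|$. There is an instance of (1) with $x,y\in\mathbb R^2$, $\|A\|=1$ and $\Omega^*=\{0\}$ that satisfies Assumption 1 with $R=\infty$ and has the following property. For all tied parameters and every $K$, some unit vector $\omega_0$ gives*

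$$\|\omega_K\|\ge\Big(1-\frac4{|2\vartheta-1|\,\kappa^2}\Big)^{K/2}.$$

The case $\vartheta=1$ shows that solving an implicit subproblem does not by itself explain Theorem 2. The next result allows all scalars, including $h$, to vary by layer.

**Theorem 4 (Short steps do not accelerate).** *Let $\kappa\ge2$, $A=\operatorname{diag}(1,1/\kappa)$, $f=0$ and $b=0$, and let $g$ be the indicator of $\{0\}$. Then $\Omega^*=\{0\}$ and Assumption 1 holds with $R=\infty$. Consider $K$ layers, each of Euler, implicit Trapezoid or forecast-correction type, with arbitrary positive parameters satisfying $\tau_k\beta_k\le2$.*

*(a) Some unit vector $\omega_0$ gives $\|\omega_K\|\ge\exp(-2K/\kappa^2)$.*

*(b) If $\kappa=2\sqrt K$, some unit vector $\omega_0$ gives $\|r_K\|\,\|\lambda_K\|\ge1/(11\sqrt K)$.*

Theorem 1 bounds the product in (b) by $C/K$. The condition $\tau_k\beta_k\le2$ is the stability limit of an explicit step, and it contains the range in which the correction loop of [1] contracts. The acceleration thus comes from long implicit steps, for which truncation error gives no guidance.

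## 6 CONCLUSIONS AND FUTURE WORK

The implicit Trapezoid architecture has a quadratic advantage in worst-case depth. Among $\vartheta$-methods with tied parameters, it is the only one with this advantage. Our results assume $W=A$ and exact subproblem solutions, and we have neither optimized the constants nor run experiments. It remains to determine how accurately the implicit step must be solved for general $A$, and whether training finds schedules resembling (3).

## APPENDIX

In Appendices A and B we translate $\omega^*$ to the origin. That is, we replace $f$ and $g$ by

$$f(x^*+\cdot)-f(x^*)+\langle\lambda^*,A\,\cdot\,\rangle\quad\text{and}\quad g(y^*+\cdot)-g(y^*)+\langle\lambda^*,\cdot\,\rangle,$$

and $b$ by $0$. The scheme and the operator $T$ keep their form. Now $f,g\ge0$, $f(0)=g(0)=0$, and $\Phi_k=f(x_k)+g(y_k)$.

### A Proof of Lemma 1

Drop the index $k$ and write $+$ for $k+1$. For any sequence $u$, let $\delta u=u_+-u$ and $u^\circ=(u+u_+)/2$. Put $z=(x,y)$, $p=Ax$ and $j=y-p$, so that $r=p+y$ and $\delta\lambda=r_+$. The two proximal steps give

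$$\begin{aligned}
\xi_+&:=-A^\top\big(\lambda+\beta r^\circ-\tfrac\beta2\delta y\big)-8\,\delta x\in\partial f(x_+),\\
\zeta_+&:=-\big(\lambda+\beta r^\circ+\tfrac\beta2\delta p\big)-8\,\delta y\in\partial g(y_+).
\end{aligned}\tag{7}$$

Set $\Psi_+=\langle\xi_+,x_+\rangle+\langle\zeta_+,y_+\rangle$. Convexity gives $\Psi_+\ge\Phi_+$. With $t=\beta/4-1/2$, define

$$\begin{aligned}
V&=(t+e)f(x)+(t-e)g(y)+Q,\\
Q&=4\|z\|^2+\tfrac{\beta^2}8\|r\|^2+\tfrac{1-e}2\|\lambda\|^2+t\langle\lambda,r\rangle+\big\langle\tfrac\beta4r-e\lambda,\ j\big\rangle.
\end{aligned}\tag{8}$$

**Comparison with $N$.** Since $\beta\ge4$, we have $\beta/16\le t\pm e\le\beta/4$. Also $\|j\|^2\le2\|z\|^2$, and

$$\begin{aligned}
t|\langle\lambda,r\rangle|&\le\tfrac{\beta^2}{16}\|r\|^2+\tfrac14\|\lambda\|^2,\\
\tfrac\beta4|\langle r,j\rangle|&\le\tfrac{\beta^2}{32}\|r\|^2+\tfrac12\|j\|^2,\\
e|\langle\lambda,j\rangle|&\le\tfrac1{16}\|\lambda\|^2+\tfrac14\|j\|^2.
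\end{aligned}$$

Substitution into (8) yields $N/32\le V\le6N$.

**The energy identity.** Suppose $\delta\beta=4e$, so that $\delta t=e$. Let

$$S=\langle\xi_+,x_++(t+e)\delta x\rangle+\langle\zeta_+,y_++(t-e)\delta y\rangle.$$

Convexity and $\Psi_+-e\Phi_+\ge\frac34\Psi_+$ give

$$S\ge\delta\big[(t+e)f(x)+(t-e)g(y)\big]+\tfrac34\Psi_+.\tag{9}$$

To compute $S$, insert (7) and use

$$r_++t\,\delta r=r^\circ+\tfrac\beta4\delta r,\qquad\langle\delta y,p_+\rangle-\langle\delta p,y_+\rangle=\langle r^\circ,\delta j\rangle-\tfrac12\delta\langle r,j\rangle.$$

The result is

$$\begin{aligned}
S={}&-\langle\lambda,r_++t\,\delta r\rangle-\tfrac{\beta^2}8\delta\|r\|^2-\Big(\tfrac\beta4\delta\langle r,j\rangle-e\langle\lambda,\delta j\rangle\Big)-4\,\delta\|z\|^2\\
&-\beta\|r^\circ\|^2+\beta(\tfrac12+e)\langle r^\circ,\delta j\rangle+e\beta\langle\delta p,\delta y\rangle\\
&-(2\beta+8e)\|\delta x\|^2-(2\beta-8e)\|\delta y\|^2.
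\end{aligned}$$

From $\delta\lambda=r_+$ and $\delta\beta=4e$ we obtain

$$\begin{aligned}
\langle\lambda,r_++t\,\delta r\rangle&=\delta\big[t\langle\lambda,r\rangle+\tfrac{1-e}2\|\lambda\|^2\big]-\big(\tfrac\beta4+\tfrac e2\big)\|r_+\|^2,\\
\tfrac{\beta^2}8\delta\|r\|^2&=\delta\big[\tfrac{\beta^2}8\|r\|^2\big]-(e\beta+2e^2)\|r_+\|^2,\\
\tfrac\beta4\delta\langle r,j\rangle-e\langle\lambda,\delta j\rangle&=\delta\big\langle\tfrac\beta4r-e\lambda,\ j\big\rangle.
\end{aligned}$$

In the last line, two terms $e\langle r_+,j_+\rangle$ cancel. This is the reason for giving the blocks the different weights $t\pm e$. Hence $S=-\delta Q-E$, where

$$\begin{aligned}
E={}&\beta\|r^\circ\|^2-\big(\tfrac\beta4+e\beta+\tfrac e2+2e^2\big)\|r_+\|^2-\beta(\tfrac12+e)\langle r^\circ,\delta j\rangle\\
&-e\beta\langle\delta p,\delta y\rangle+(2\beta+8e)\|\delta x\|^2+(2\beta-8e)\|\delta y\|^2.
\end{aligned}$$

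**Dissipation.** Using $e\le\frac14$, $\beta\ge4$ and $|\langle\delta p,\delta y\rangle|\le\frac12\|\delta z\|^2$, we get

$$E/\beta\ge\|r^\circ\|^2-\tfrac9{16}\|r_+\|^2-\tfrac34\|r^\circ\|\|\delta j\|+\tfrac{11}8\|\delta z\|^2.$$

Next, $\frac34\|r^\circ\|\|\delta j\|\le\frac9{40}\|r^\circ\|^2+\frac58\|\delta j\|^2$ and $\|\delta r\|^2+\|\delta j\|^2\le2\|\delta z\|^2$. Therefore

$$E/\beta\ge\tfrac{31}{40}\|r^\circ\|^2+\tfrac58\|\delta r\|^2-\tfrac9{16}\|r_+\|^2+\tfrac18\|\delta z\|^2.$$

Since $r_+=r^\circ+\delta r/2$, Cauchy–Schwarz bounds the first two terms below by

$$\big(\tfrac{40}{31}+\tfrac25\big)^{-1}\|r_+\|^2=\tfrac{155}{262}\|r_+\|^2\ge\big(\tfrac9{16}+\tfrac1{40}\big)\|r_+\|^2.$$

Thus $E\ge\frac\beta{40}\|\delta\omega\|^2$. Together with (9), this proves (4).

**The first layer.** Let $\beta=\beta_0$ and $a=\lambda_0+\beta(p_0/2+y_0)$, so that $\|a\|\le C\beta\|\omega_0\|$. From $f(x_1)\le\langle\xi_1,x_1\rangle$ and Young's inequality,

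$$f(x_1)+\tfrac\beta4\|p_1\|^2+4\|x_1\|^2\le\|a\|^2/\beta+4\|x_0\|^2\le C\beta\|\omega_0\|^2.$$

The same argument with $a=\lambda_0+\beta(p_1+y_0/2)$ gives $g(y_1)+\frac\beta4\|y_1\|^2\le C\beta\|\omega_0\|^2$. Hence $\|r_1\|,\|\lambda_1\|\le C\|\omega_0\|$, and $N_1\le C\beta_0^2\|\omega_0\|^2$. ∎

### B Proof of Lemma 2

Sums run over $s\le k<s+L$, and we write $\bar u=L^{-1}\sum u_{k+1}$. For $s\le k\le s+L$, we have $L\le\beta_k\le2L$ and $N_k\le32M$. Also $0\le D\le M$. Summing (4) gives

$$\sum\big(\Psi_{k+1}+L\|\delta\omega_k\|^2\big)\le40D,\qquad\text{hence}\qquad\sum\|\delta\omega_k\|\le\sqrt{40D}.\tag{10}$$

Define

$$\hat\lambda=\frac1L\sum\Big(\lambda_k+\beta_kr_k^\circ-\frac{\beta_k}2\delta y_k\Big),\qquad\hat\omega=(\bar x,\bar y,\hat\lambda).$$

Since $r_k^\circ=\delta\lambda_k-\delta r_k/2$, we have $\|r_k^\circ\|\le C\|\delta\omega_k\|$. Thus (10) implies

$$\|\hat\omega-\omega_k\|\le C\sqrt D\qquad(s\le k\le s+L).\tag{11}$$

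In particular, $\|\hat\omega\|\le C\sqrt M$.

**Proof of (5).** Put $v=(\bar\xi+A^\top\hat\lambda,\ \bar\zeta+\hat\lambda,\ -\bar r)$. Summing (7) yields

$$-Lv=\Big(8(x_{s+L}-x_s),\ \ 8(y_{s+L}-y_s)+\tfrac12\sum\beta_k\delta r_k,\ \ \lambda_{s+L}-\lambda_s\Big).$$

Summation by parts gives

$$\sum\beta_k\delta r_k=\beta_{s+L}r_{s+L}-\beta_sr_s-4e(\lambda_{s+L}-\lambda_s).$$

Since $N_s,N_{s+L}\le32M$, it follows that $\|v\|\le C\sqrt M/L$.

Let $w=(\xi+A^\top\lambda,\ \zeta+\lambda,\ -Ax-y)\in T(\omega)$, with $\xi\in\partial f(x)$ and $\zeta\in\partial g(y)$. We average the monotonicity inequalities, as in the transportation formula of [15]:

$$\begin{aligned}
0&\le\frac1L\sum\big(\langle\xi-\xi_{k+1},x-x_{k+1}\rangle+\langle\zeta-\zeta_{k+1},y-y_{k+1}\rangle\big)\\
&=\langle w,\omega-\hat\omega\rangle-\langle v,\omega\rangle+\bar\Psi.
\end{aligned}$$

The terms containing $\lambda$ or $\hat\lambda$ cancel in the last expression. Since $\bar\Psi\le40M/L$, inequality (5) follows.

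**Proof of (6).** By (10) and $r_{k+1}=\delta\lambda_k$, some index $s<i\le s+L$ satisfies $\Phi_i+L\|r_i\|^2\le40D/L$. Hence $\beta_i\Phi_i+\beta_i^2\|r_i\|^2\le160D$. Changing the reference point from $0$ to $\omega^\sharp$ adds $\langle\lambda^\sharp,r_i\rangle$ to $\Phi_i$. With (11), we obtain

$$N_i(\omega^\sharp)\le CD+C\sqrt D\,\big(\|\hat\omega-\omega^\sharp\|+\sqrt M\big)+2\|\hat\omega-\omega^\sharp\|^2.$$

Lemma 1 at $\omega^\sharp$ gives $V_{s+L}(\omega^\sharp)\le6N_i(\omega^\sharp)$. Now Young's inequality and $D\le\sqrt{MD}$ give (6). ∎

### C Proof of Theorem 1

Take $e=\frac14$. Lemma 1 gives $N_k\le32V_1\le C\Delta^2$. The three bounds follow, since $F_k-F^*=\Phi_k-\langle\lambda^*,r_k\rangle$.

The sequence $V_k(\omega^*)$ is nonincreasing and nonnegative. Apply Lemma 2 with $s\to\infty$. Then $L\to\infty$, $D\to0$, and $M$ and $\hat\omega$ stay bounded. Let $\omega^\infty$ be a cluster point of the points $\hat\omega$. By (5), $\langle w,\omega-\omega^\infty\rangle\ge0$ whenever $w\in T(\omega)$. Maximal monotonicity gives $\omega^\infty\in\Omega^*$.

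By (6), $V_k(\omega^\infty)\to0$ along a subsequence, and hence along the whole sequence by monotonicity. So $N_k(\omega^\infty)\to0$. This proves $\omega_k\to\omega^\infty$ and both $o(1/k)$ statements. ∎

### D Proof of Theorem 2

Let $s_0=\max\{1,n-\beta_0\}\le n$. Apply Lemma 1 at the KKT point nearest to $\omega_0$, with $e=\frac14$ before $s_0$ and $e=0$ afterwards. Switching energies costs a constant factor. Thus, for all $k\ge1$,

$$N_k\le C\beta_0^2\Delta^2,\qquad\|\omega_k-\omega_0\|\le C\beta_0\Delta.\tag{12}$$

This proves the claim for $k\le s_0$.

For $k\ge s_0$, take $e=0$ and put $U_k=\min_{\omega^*\in\Omega^*}V_k(\omega^*)$. The minimum exists because $V_k$ is continuous and coercive on the closed set $\Omega^*$. The sequence $U_k$ is nonincreasing, and

$$\operatorname{dist}(\omega_k,\Omega^*)^2\le32U_k\le C\beta_0^2\Delta^2.$$

It therefore suffices to prove $U_{s+n}\le(1-c)U_s$ for $s\ge s_0$.

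Apply Lemma 2 at a minimizer $\omega^*$ of $V_s$, so that $M=U_s$ and $L=n$. Set

$$\omega=(I+\kappa T)^{-1}\hat\omega,\qquad w=(\hat\omega-\omega)/\kappa\in T(\omega).$$

The resolvent is nonexpansive and fixes $\omega^*$, so $\|\omega-\omega^*\|\le C\sqrt M$. Then (5) gives $\|\hat\omega-\omega\|^2\le C\kappa M/n$.

By (12) and $\|\omega_s-\omega^*\|\le C\sqrt M$, we also have $\|\omega-\omega_0\|\le C_1\beta_0\Delta$ for an absolute constant $C_1$. Assumption 1 therefore applies and gives $\operatorname{dist}(\omega,\Omega^*)\le\|\hat\omega-\omega\|$. Hence $\operatorname{dist}(\hat\omega,\Omega^*)^2\le C\kappa M/n$.

Use (6) at the projection of $\hat\omega$ onto $\Omega^*$. For an absolute constant $C_2\ge1$,

$$U_{s+n}\le\min\Big\{M-D,\ \ C_2\big(\kappa M/n+\sqrt{MD}\big)\Big\}.$$

Take $C_0=4C_2$. If $D\le M/C_0^2$, the second entry is at most $M/2$. Otherwise the first is at most $(1-C_0^{-2})M$. ∎

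### E Proof of Theorem 4

The set $T(\omega)$ is empty unless $y=0$. In that case,

$$\operatorname{dist}(0,T(\omega))^2=\|A\lambda\|^2+\|Ax\|^2\ge\|\omega\|^2/\kappa^2.$$

This proves the claims about $\Omega^*$ and Assumption 1.

Start with $y_0=0$. Then $y_k=0$ for all $k$, and the two coordinates decouple. In the coordinate with singular value $\sigma$, a layer is a triangular update of $x$ followed by a shear in $\lambda$. Its determinant is therefore $J=\partial x_{k+1}/\partial x_k$.

Put $a=\tau_k\beta_k\sigma^2$. For the $\vartheta$-scheme,

$$J=1-\frac a{1+\vartheta a}\ge1-a.\tag{13}$$

For forecast-correction layers, $J_0=1-a$ and $J_{i+1}=1-\frac a2(1+J_i)$. By induction, $J_i\in[1-a,1]$ when $a\le2$.

For $\sigma=1/\kappa$, every layer thus has determinant at least $1-2/\kappa^2\ge\exp(-4/\kappa^2)$. The $2\times2$ matrix $P$ of the network in this coordinate satisfies $\det P\ge\exp(-4K/\kappa^2)$. Part (a) follows from $\|P\|^2\ge\det P$.

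For (b), the rows $P_1,P_2$ satisfy $\|P_1\|\|P_2\|\ge\det P\ge\exp(-1)$. Let $u$ be a unit vector bisecting the smaller angle between the lines they span. Then $|P_1u|\,|P_2u|\ge\frac12\exp(-1)$. Starting from $u$ gives

$$\|r_K\|\,\|\lambda_K\|\ge\frac{\exp(-1)}{2\kappa}\ge\frac1{11\sqrt K}.\qquad∎$$

### F Proof of Theorem 3

**Case $\vartheta<\frac12$.** Use the instance of Theorem 4 and formula (13). If $\tau\beta>2/(1-2\vartheta)$, the first coordinate has $J<-1$. Otherwise the second has $J\ge1-2/((1-2\vartheta)\kappa^2)$. In both cases, $\|P\|^2\ge|\det P|=|J|^K$ gives the claim.

**Case $\vartheta>\frac12$.** Take $A=I$ and $b=0$. Choose unit vectors $u,u'\in\mathbb R^2$ with $\langle u,u'\rangle=\rho:=1-\kappa^{-2}$. Let $f$ and $g$ be the indicators of $\mathbb Ru$ and $\mathbb Ru'$. Write $x=Xu$, $y=Yu'$, $\ell=\langle u,\lambda\rangle$ and $\ell'=\langle u',\lambda\rangle$. On the domain of $T$,

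$$\operatorname{dist}(0,T(\omega))^2=\ell^2+\ell'^2+\|x+y\|^2\ge(1-\rho)\|\omega\|^2.$$

So $\Omega^*=\{0\}$, and the error bound holds with constant $\kappa$.

Put $\alpha=\vartheta+1/(\tau\beta)$, $\alpha'=\vartheta+1/(\tau'\beta)$ and $h=\gamma/\beta$. On this domain, a layer is the linear map defined by

$$\begin{aligned}
\alpha\,\delta X+X+\rho Y+\ell/\beta&=0,&\delta\ell&=\gamma(X_++\rho Y_+),\\
\alpha'\delta Y+Y+\rho X_++\ell'/\beta&=0,&\delta\ell'&=\gamma(\rho X_++Y_+).
\end{aligned}$$

For $\nu\ne1$, put $\mu=\nu-1$ and $G=\mu+h\nu$. Eliminating $\ell$ and $\ell'$ shows that $\nu$ is an eigenvalue exactly when

$$(G+\alpha\mu^2)(G+\alpha'\mu^2)-\rho^2G(G+\mu^2)=0.\tag{14}$$

We factor this equation in the manner of Young's analysis of over-relaxation [11]. It holds whenever $\mu^2=-qG$ and $q\in\mathbb C$ solves

$$\alpha\alpha'q^2-(\alpha+\alpha'-\rho^2)q+(1-\rho^2)=0.$$

Both roots are nonzero. Their reciprocals sum to

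$$\frac{\alpha+\alpha'-\rho^2}{1-\rho^2}\ge\frac{(2\vartheta-1)\kappa^2}2.$$

Hence one root satisfies $|q|\le4/((2\vartheta-1)\kappa^2)$. For this root, $\mu^2=-qG$ reads

$$(\nu-1)^2+q\big((1+h)\nu-1\big)=0.$$

Its two solutions differ from $1$, because $qh\ne0$, and their product is $1-q$. Both are eigenvalues by (14), so the spectral radius of the layer is at least $(1-|q|)^{1/2}$. The operator norm of $K$ layers is at least the $K$-th power of the spectral radius, which proves the claim. ∎
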